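\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\im}{\mathrm{i}}
\begin{document}

\title{Sharp Limits on Recovering the Resetting Curve of a Phase Oscillator
from Its Spike-Triggered Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a regularly firing neuron in weak white noise, the phase-resetting curve
(PRC) can be estimated by integrating the spike-triggered average (STA). We
determine how far this method can be improved. We consider the phase model
without intrinsic noise, with a PRC that vanishes at the spike and has
$\beta\ge2$ bounded derivatives. The STA is taken over $N$ consecutive spikes,
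covers one period, and is stored in $N$ bins. With the best bounded stimulus
amplitude and the best estimator, the worst-case error has exact order
$(N\log N)^{-\beta/(2\beta+2)}$. For $\beta=2$, plain integration is therefore
optimal up to a logarithm. With STAs at $K$ amplitudes chosen in advance, the
same formula holds with $\beta$ replaced by $(2-2^{1-K})\beta$. Finally, the
average of the stimulus \emph{after} the spikes has mean zero, yet including it
lowers the error to $O(N^{-\beta/(2\beta+1)})$ at a single amplitude. No fixed
number of the ordinary STAs achieves this.
\end{abstract}

\maketitle

A neuron can be described by its dynamics or by the stimuli that make it fire.
Ermentrout, Gal\'an and Urban \cite{egu} connected the two descriptions for
regularly firing cells: in weak white noise, the spike-triggered average (STA)
is a multiple of the derivative of the phase-resetting curve (PRC). They used
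this to measure PRCs, and saw the reconstruction deteriorate as the stimulus
grew. The experimenter thus faces a trade-off. A weak stimulus gives an STA
buried in sampling noise, and a strong one jitters the spikes and blurs it. One
might hope to escape by deconvolving, by fitting the exact nonlinear model, or
by combining several amplitudes. Here we find, up to constant factors, how much
all such methods can gain in the phase model. We first define the model and the
data, then prove a lower bound, and then give estimators.

We take the natural period, assumed known, as the unit of time. The phase of a
neuron with PRC $\Delta$, driven by the white noise $\sigma\dot W$, obeys the
Stratonovich equation
\begin{equation}\label{eq:model}
d\theta=dt+\sigma\Delta(\theta)\circ dW .
\end{equation}
Fix an integer $\beta\ge2$ and $M>0$. Let $\mathcal F$ be the set of
$1$-periodic $C^\beta$ functions with $\Delta(0)=0$ whose derivatives of orders
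$0,\dots,\beta$ are bounded by $M$. The neuron spikes at the times $t_j$ when
$\theta=j$. The stretches of phase and stimulus between spikes, which we call
cycles, are independent and identically distributed (i.i.d.). We suppose that
the neuron has been firing since the infinite past.

The STA of $N$ consecutive spikes is $\sigma S'(t)$, where
\begin{equation}\label{eq:S}
S(t)=\frac1N\sum_{j=1}^N\,[W(t_j)-W(t_j-t)],\qquad 0\le t\le1 .
\end{equation}
The window is one period, as in \cite{egu}, so neighboring windows can overlap.
We store the STA in $N$ bins. That is, the data are the values $S(l/N)$,
$l=1,\dots,N$, or equivalently the step function
$\bar S(t)=S(\lfloor Nt\rfloor/N)$. The relation found in \cite{egu} reads
$\E S(t)\approx\sigma\Delta(-t)$.

\bigskip
{\it Theory-}
We allow $K$ independent recordings of the same neuron, each with $N$ spikes.
The amplitudes $\sigma_1,\dots,\sigma_K\in(0,1]$ are chosen in advance and may
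depend on $N$. An estimator $\hat\Delta$ is any function of the amplitudes and
the $K$ stored STAs. We write $\|\cdot\|_p$ for the norm of $L^p[0,1]$.
Throughout, $N$ is large, and $c,C$ are positive constants that depend only on
$\beta,M,K,p$.

\begin{theorem}\label{th:main}
Fix $K\ge1$ and $1\le p<\infty$, and put
\[
\gamma=2-2^{1-K},\qquad r=(N\log N)^{-\beta\gamma/(2\beta\gamma+2)} .
\]
Then
\[
c\,r\ \le\ \inf_{\sigma_1,\dots,\sigma_K}\ \inf_{\hat\Delta}\
\sup_{\Delta\in\mathcal F}\ \E\|\hat\Delta-\Delta\|_p\ \le\ C\,r .
\]
\end{theorem}

\begin{theorem}\label{th:post}
Take one recording with $\sigma=N^{-1/4}$, and store in $N$ bins both $S$ and
the post-spike average
\[
S^+(t)=\frac1N\sum_{j=1}^N\,[W(t_j+t)-W(t_j)],\qquad 0\le t\le1 .
\]
There is an estimator, linear in these data, with
$\sup_{\Delta\in\mathcal F}\E\|\hat\Delta-\Delta\|_p\le CN^{-\beta/(2\beta+1)}$
for $1\le p<\infty$.
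\end{theorem}

For $\beta=2$ the exponents in Theorem \ref{th:main} are $1/3,\ 3/8,\ 7/18,\dots$
for $K=1,2,3,\dots$, and the exponent in Theorem \ref{th:post} is $2/5$.

The rate comes from the following scales. Put $\lambda=\log N$ and
\begin{equation}\label{eq:h}
h_0=1,\qquad h_1=(N\lambda)^{-1/(2\beta\gamma+2)},\qquad
h_i=h_1\sqrt{h_{i-1}} .
\end{equation}
Then $h_K=h_1^\gamma$, each $h_i$ is smaller than $h_{i-1}$ by a power of $N$,
and
\begin{equation}\label{eq:r}
r=h_K^\beta=\frac{\sqrt{h_{i-1}}}{h_i\sqrt{N\lambda}},\qquad i=1,\dots,K .
\end{equation}
We will see that amplitude $\sigma$ resolves features down to the width
$\sigma/\sqrt\lambda$. In the best design, recording $i$ is responsible for the
widths between $h_i$ and $h_{i-1}$.

We begin with an exact description of the stimulus before a spike. Put
$D(y)=\Delta(-y)$, which also belongs to $\mathcal F$, and $A=\sigma D$. In
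every use below, $\|A\|_{C^1}\le C\epsilon$ for a parameter $\epsilon$ that
tends to zero. Let $\varphi_u$ be the flow of $\dot y=-A(y)^2/2$, and define
\begin{equation}\label{eq:Z}
Z(y)=\int_0^\infty e^{-u}A(\varphi_u y)\,du,\qquad
\rho=1-\tfrac12AZ',\qquad b=Z'/\rho .
\end{equation}
Since $|\varphi_u'|\le e^{C\epsilon^2u}$, we can differentiate under the
integral, and $\|Z\|_{C^2}+\|b\|_{C^1}\le C\|A\|_{C^2}$. The function $Z$ is the
unique bounded $C^1$ solution of
\begin{equation}\label{eq:Zode}
Z+\tfrac12A^2Z'=A,
\end{equation}
so $A\rho=Z$. The flow fixes the zeros of $A$. Hence, on an interval between
two zeros, $b$ depends only on $A$ in that interval, changes sign with it, and
satisfies $|b|\le2\sup|A'|$, the supremum being over that interval.

\begin{lemma}\label{le:rev}
Let $X_t=W(t_j)-W(t_j-t)$ and $Y_t=\theta(t_j)-\theta(t_j-t)$. Then $(X,Y)$ has
the law of the solution, started at $(0,0)$, of
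\begin{equation}\label{eq:rev}
dX=b(Y)\,dt+dB,\qquad dY=\mu(Y)\,dt+A(Y)\,dB,
\end{equation}
where $B$ is a Brownian motion and $\mu=1+\frac12AA'+Ab$. Moreover,
\begin{equation}\label{eq:g}
g(t):=\E S(t)=\int_0^t\E b(Y_u)\,du=\E Z(\hat Y_t),
\end{equation}
where $d\hat Y=dt+A(\hat Y)\circ dB$ and $\hat Y_0=0$.
\end{lemma}

\begin{pf}
If $A(y_0)=0$, then $Y-y_0$ solves a linear equation with a bounded noise
coefficient and the positive source $\mu$. By variation of constants it is a
positive process times a strictly increasing one. So $Y$ passes each zero of $A$
only once. The same holds for $\theta$ and the zeros of $\Delta$.

Suppose first that $A$ is smooth. Run (\ref{eq:model}) on the circle for a time
$L$, from an initial density proportional to $\rho(-\theta)$. Put
$X_t=W(L)-W(L-t)$ and $Y_t=-\theta(L-t)$. The inverse of a smooth Stratonovich
flow is the flow of the reversed equation \cite{kunita}. Thus $Y_t$ is the flow
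of $dY=dt+A(Y)\circ dX$ applied to $y=-\theta(L)$. Let $J_t=\partial_yY_t$. For
each noise path, change variables from $\theta(0)$ to $y$. With respect to
Lebesgue times Wiener measure, $(y,X)$ then has a density proportional to
$\mathcal E_L$, where $\mathcal E_t=\rho(Y_t)J_t$.

Under Wiener measure, $d(F(Y)J)=F'J\,dt+(AF)'J\circ dX$ for smooth $F$. In
It\^o form this gives
\[
d\mathcal E=[\rho'+\tfrac12(AZ')']J\,dt+Z'J\,dX=b(Y)\,\mathcal E\,dX .
\]
Since $b$ is bounded, Girsanov's theorem yields (\ref{eq:rev}), with a random
initial phase. Taking $y=0$, where $\rho=1$, it also gives
$\E b(Y_t)=\partial_yw(0,t)$ for the solution started at $0$, where
$w(y,t)=\E_yZ(\hat Y_t)$. At $y=0$ the backward Kolmogorov equation reduces to
$\partial_tw=\partial_yw$, and $w(0,0)=0$. This proves the last equality in
(\ref{eq:g}). Both conclusions extend to $A\in C^2$ by approximation in $C^2$.

The complete cycles in $[0,L]$, read backward, are the complete cycles of
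(\ref{eq:rev}). Each process has i.i.d.\ cycles of finite mean length. As
$L\to\infty$, the law of large numbers shows that a reversed cycle of
(\ref{eq:model}) has the law of a cycle of (\ref{eq:rev}). Concatenating cycles
finishes the proof.
\end{pf}

Since $\mu=1+O(\epsilon^2)$, we have, in mean square and for $t\le1$,
\begin{equation}\label{eq:lin}
Y_t=t+\int_0^tA(u)\,dB_u+O(\epsilon^2),
\end{equation}
and the same for $\hat Y$. If $I$ is an interspike interval, the exponential
martingale inequality gives
\begin{equation}\label{eq:tail}
\Prob\Big(\sup_{t\le2}|Y_t-t|\ge x\Big)+\Prob(|I-1|\ge x)\le
Ce^{-cx^2/\epsilon^2},\qquad 0\le x\le1 .
\end{equation}

We now construct neurons that the STA cannot tell apart. Order the amplitudes so
that $\sigma_1\ge\dots\ge\sigma_K$, and put
\[
a=\min\Big\{1,\frac{c_0}{\sigma_1\sqrt\lambda}\Big\},\qquad
\epsilon_j=a\sigma_j,\qquad H_j=\frac{\epsilon_j}{\sqrt\lambda},\qquad H_0=1 .
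\]
Thus $\epsilon_j\le c_0/\sqrt\lambda$. We take $c_0$ so small that each quantity
$Ce^{-c/\epsilon_j^2}$ that appears below is at most $N^{-2}$. Fix a smooth
nonzero $D_0\ge0$ in $\mathcal F$, supported in $(1/4,1/2)$ modulo $1$. We
consider curves
\[
D=aD_0+d\in\mathcal F,\qquad \operatorname{supp}d\subset[1/2,3/4]\ (\mathrm{mod}\ 1),
\qquad \|d\|_{C^1}\le a .
\]
The part $aD_0$ produces the jitter that will hide $d$.

Fix one recording, and drop its index. Let $\zeta$ be the time at which $Y$
reaches $1/2$. Neither the law of $\zeta$ nor the function
$m(t)=\E[b(Y_t);\,t<\zeta]$ depends on $d$. For $Y$ started at $1/2$, put
\[
f(t)=\E_{1/2}[\,b(Y_t);\ Y_t\le1\,]\quad\text{for }0\le t\le1,
\]
and put $f=0$ elsewhere. The strong Markov property and (\ref{eq:tail}) give
\begin{equation}\label{eq:split}
g'(t)=m(t)+\E f(t-\zeta)+O(1/N),\qquad |f|\le2\sigma\|d'\|_\infty ,
\end{equation}
for $0\le t\le1$. Replacing $d$ by $-d$ leaves $\mu$ and $A^2$ unchanged, and
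hence leaves the law of $Y$ unchanged. It reverses the sign of $b$ on $[1/2,1]$.
So $f$, although nonlinear in $d$, is \emph{exactly odd} in $d$.

\begin{lemma}\label{le:jit}
For all real $\omega$,
$\ |\E e^{\im\omega I}|\le|\E e^{\im\omega\zeta}|\le e^{-c\epsilon^2\omega^2}+1/N$.
\end{lemma}

\begin{pf}
The first inequality holds because $I$ is $\zeta$ plus an independent time. On
an interval where $D_0\ge c$, use the coordinate $V=\epsilon^{-2}\int^Ydy/D_0$,
and measure time in units of $\epsilon^2$. Then $V$ is a Brownian motion with
drift $F(V)=1/D_0+\epsilon b$, and $F$ and $F'$ are bounded. Before time $\zeta$
it crosses at least $c/\epsilon^2$ consecutive unit intervals, and the crossing
times are independent summands of $\zeta$.

Consider the paths that go from $v$ to $v+1$ in a time between $1$ and $2$
without touching $v-1$. On these paths the density with respect to Brownian
motion is
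\[
\exp\Big(\int_v^{v+1}F\,dV-\frac12\int(F^2+F')\,dt\Big)\ge c .
\]
The Brownian exit time through $v+1$ has a positive continuous density. So the
law of each crossing time dominates $c$ times the uniform law on $[1,2]$. Its
characteristic function at $\epsilon^2\omega$ therefore has modulus at most
$\exp(-c\min\{\epsilon^4\omega^2,1\})$. Multiply these bounds.
\end{pf}

The measured STA is not Gaussian, and its windows overlap, so its fluctuations
could also carry information about $d$. The next lemma shows that they carry
only a bounded amount. We write $\KL$ for relative entropy.

\begin{lemma}\label{le:info}
There is a law $Q$, independent of $d$, with the following property. The law of
the stored STA is within $o(1)$ in total variation of a law $P$ such that
\[
\KL(P\,\|\,Q)\le C+N\,\|\E f(\cdot-\zeta)\|_2^2 .
\]
The $o(1)$ is uniform in $d$ and in the amplitudes.
\end{lemma}

\begin{pf}
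Work in reversed time from the last spike, with successive intervals
$I_1,\dots,I_N$. The datum in each bin is the sum, over the $N$ windows, of the
increment of $X$ across that bin. Call the first and last $\lfloor N/8\rfloor$
bins \emph{end} bins, and the others \emph{middle} bins.

Let $\mathcal G$ be the event that all $|I_j-1|\le1/20$ and that at most $3N/4$
of the $I_j$ are below $1$. By (\ref{eq:lin}) and $\int_0^1A^2\ge c\epsilon^2$,
we have $\Prob(I<1)=\Prob(Y_1>1)\to1/2$. Together with (\ref{eq:tail}), this
gives $\Prob(\mathcal G)\to1$. On $\mathcal G$, each middle stretch lies inside
its own cycle and meets no other window.

Continue each window past the end of its cycle with an independent copy of
(\ref{eq:rev}). This gives i.i.d.\ processes $(X^j,Y^j)$, and on $\mathcal G$ it
does not change the middle bins. The process $N^{-1/2}\sum_jX^j$ is a Brownian
motion plus the bounded adapted drift $N^{-1/2}\sum_jb(Y^j)$. By Girsanov's
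theorem and the data processing inequality, its entropy relative to Brownian
motion with drift $\sqrt N\,m$ is at most
\begin{equation}\label{eq:mid}
\frac12\int_0^1\big[\operatorname{Var}b(Y_t)+N(g'(t)-m(t))^2\big]dt
\le C+N\|\E f(\cdot-\zeta)\|_2^2 .
\end{equation}

While $Y$ is within $1/4$ of an integer, $A=b=0$. These periods begin at
stopping times and have deterministic lengths. During them the increments of $X$
are Brownian, and independent of $Y$ and of all other increments. On
$\mathcal G$ all the end bins fall in these periods, and the only overlap is
between the last bins of one window and the first bins of the next. So, on
$\mathcal G$ and given the intervals and the middle bins, the end bins are
centered Gaussian with covariance
\[
\begin{pmatrix}\mathrm{Id}&\Gamma\\ \Gamma^{T}&\mathrm{Id}\end{pmatrix},\qquad
\Gamma=\frac1N\sum_{j=1}^{N-1}\Gamma(I_j),\qquad
\Gamma(x)_{ll'}=\big(1-|Nx-(l'-l)|\big)_+ .
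\]
Here $l$ indexes the first bins and $l'$ the last. The row and column sums of
$\Gamma(x)$ are at most $1$, and its entries sum to at most $N(1-x)_+$. On
$\mathcal G$ the operator norm of $\Gamma$ is therefore at most $3/4$. The
entropy of this Gaussian relative to the standard one is then
$-\frac12\log\det(\mathrm{Id}-\Gamma\Gamma^T)\le C\|\Gamma\|_{\rm HS}^2$, where
HS denotes the Hilbert--Schmidt norm.

The function $(1-|x|)_+$ is the characteristic function of a bounded probability
density. By Lemma \ref{le:jit}, every entry of $\E\Gamma(I)$ is thus at most
$C/(N\epsilon)+1/N$. Independence of the $I_j$ and (\ref{eq:tail}) give
\[
\E\|\Gamma\|_{\rm HS}^2\le\|\E\Gamma(I)\|_{\rm HS}^2+\frac1N\E\|\Gamma(I)\|_{\rm HS}^2
\le\Big(\frac{C}{N\epsilon}+\frac2N\Big)N\,\E(1-I)_+\le C .
\]

To define $P$, take the middle bins from the $X^j$, keep the end bins on
$\mathcal G$, and replace them by independent standard normals off $\mathcal G$.
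To define $Q$, take the middle bins from the reference process in
(\ref{eq:mid}), with independent standard normal end bins. The chain rule and
the convexity of relative entropy give the claim.
\end{pf}

\begin{proposition}\label{pr:low}
For all amplitudes $1\ge\sigma_1\ge\dots\ge\sigma_K>0$, every estimator, and
each $i=1,\dots,K+1$,
\begin{equation}\label{eq:low}
\sup_{\Delta\in\mathcal F}\E\|\hat\Delta-\Delta\|_1\ \ge\
c\min\Big\{H_{i-1}^\beta,\ \frac{\sqrt{H_{i-1}}}{\sigma_i\sqrt N}\Big\},
\end{equation}
where the second entry is omitted for $i=K+1$.
\end{proposition}

\begin{pf}
We build many perturbations that are hidden by jitter in the recordings $j<i$,
and by sampling noise in the recordings $j\ge i$. Write $H=H_{i-1}$ and
$k=\lceil C_2/H\rceil$. Fix a smooth nonzero $\psi$ supported in $(0,1)$. For
$x\in[-1,1]^k$ put
\[
d_x(y)=\eta\sum_{l=1}^kx_l\,\psi\big(4k(y-\tfrac12)-l+1\big),\qquad
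\eta=c_2\min\Big\{k^{-\beta},\frac1{\sigma_i\sqrt{kN}}\Big\},
\]
extended periodically, with the same omission for $i=K+1$. For small $c_2$ we
have $aD_0+d_x\in\mathcal F$. Also $\|d_x\|_{C^1}\le C\eta k\le a$. This is clear
if $a=1$. If $i\ge2$, it follows from $\eta k\le c_2/k\le c_2H_1\le c_2a$. If
$i=1$ and $a<1$, then $\eta k=O(a\sqrt{\lambda/N})$.

Let $f_j$ and $\zeta_j$ refer to recording $j$. Call $x$ \emph{hidden} if
\begin{equation}\label{eq:hid}
\int_0^1f_j(t)\,e^{-\im\pi\nu t}\,dt=0\qquad\text{for all $j<i$ and all integers }
|\nu|\le C_1/H .
\end{equation}
These are $n\le C/H$ real equations, and each left side is continuous and odd in
$x$. Since $H_j\ge H$ for $j<i$, Lemma \ref{le:jit} gives
$|\E e^{\im\pi\nu\zeta_j}|\le2/N$ for all the remaining $\nu$, provided $C_1$ is
large. Let $\tilde f_j$ be the $2$-periodic extension of $f_j$ from $[0,2)$. For
$0\le t\le1$ we have $f_j(t-\zeta_j)=\tilde f_j(t-\zeta_j)$ unless $\zeta_j\ge1$,
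an event of probability at most $N^{-2}$. Parseval's identity now shows that
every hidden $x$ satisfies
\begin{equation}\label{eq:small}
\|\E f_j(\cdot-\zeta_j)\|_2\le C/N,\qquad j<i .
\end{equation}

Take $C_2$ large enough that $k\ge100(n+1)$. For $z$ on the unit sphere of
$\mathbb R^{n+1}$, cut $[0,k]$ into consecutive intervals of lengths $kz_\nu^2$.
As in \cite{hr}, form the function equal to $\operatorname{sign}z_\nu$ on the
$\nu$th interval. Let $\alpha_l(z)$ be its integral over $[l-1,l]$. Each
$\alpha_l$ is continuous and odd. By the Borsuk--Ulam theorem, a continuous odd
map from this sphere to $\mathbb R^n$ has a zero. Hence, for \emph{every} sign
vector $e\in\{\pm1\}^k$, there is a $z$ for which $x_l=e_l\alpha_l(z)$ is hidden.
There are only $n$ cuts, so $x_lx_{l+1}=e_le_{l+1}$ for all but at most $2n$
indices $l$.

By the Varshamov--Gilbert bound \cite{tsy}, there are at least $2^{(k-1)/8}$
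vectors in $\{\pm1\}^{k-1}$ at mutual Hamming distance at least $(k-1)/8$. Write
each as $(e_le_{l+1})_l$, and take a corresponding hidden $x$. For two of these,
$x$ and $x'$, at least $(k-1)/8-4n\ge k/20$ indices satisfy
$x_lx_{l+1}=-x'_lx'_{l+1}=\pm1$. For each such index, $x$ and $x'$ differ by $2$
at $l$ or at $l+1$. Thus $\|d_x-d_{x'}\|_1\ge c\eta$.

Apply Lemma \ref{le:info} to each recording, using (\ref{eq:small}) for $j<i$
and (\ref{eq:split}) for $j\ge i$. Up to $o(1)$ in total variation, the law of
all the data has entropy at most
\[
C+CN\sigma_i^2\eta^2k^2\le C+Cc_2^2k
\]
relative to a common law. The second term is absent for $i=K+1$, and $C$ does not
depend on $c_2$ or $C_2$. Fano's inequality \cite{tsy} says that if $L$ laws each
have entropy at most $e_0$ relative to a common law, then any rule for choosing
among them errs with average probability at least $1-(e_0+\log2)/\log L$. For
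small $c_2$ and large $C_2$ this is at least $1/2$, and so at least $1/3$ for the
true laws. Apply it to the rule that picks the curve nearest to $\hat\Delta$ in
$L^1$. The expected error is at least $c\eta$ for one of the curves, which is
(\ref{eq:low}).
\end{pf}

The lower bound of Theorem \ref{th:main} follows. Let $i$ be the first index with
$H_i\le ah_1\sqrt{H_{i-1}}$, or let $i=K+1$ if there is none. For $i\le K$ we have
$\sigma_i=H_i\sqrt\lambda/a$, so the second entry in (\ref{eq:low}) is at least
$1/(h_1\sqrt{N\lambda})=r$. It remains to check that $H_{i-1}\ge h_K$. For
$1\le j<i$ we have $H_j>ah_1\sqrt{H_{j-1}}$. If $a=1$, induction and (\ref{eq:h})
give $H_j\ge h_j\ge h_K$. If $a<1$, then $H_1=c_0/\lambda$ and
$a\ge c_0/\sqrt\lambda$, and induction gives $H_j\ge h_{j-1}\lambda^{-C}\ge h_K$.
So the first entry is at least $r$ as well. Finally,
$\|\cdot\|_p\ge\|\cdot\|_1$. \hfill$\square$

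\bigskip
{\it Examples-}
We now analyze three estimators: plain integration, a fit to $K$ recordings that
attains the lower bound, and one that uses the post-spike average. All
amplitudes here are at most a negative power of $N$, and we use
(\ref{eq:lin}) and (\ref{eq:tail}) with $\epsilon=\sigma$. It suffices to treat
large $p$.

The sampling noise satisfies
\begin{equation}\label{eq:noise}
\big(\E|(S-g)(t)-(S-g)(t')|^p\big)^{1/p}\le C\sqrt{|t-t'|/N}+C/N .
\end{equation}
To see this, stop each window after two cycles. By (\ref{eq:tail}) and
H\"older's inequality, this changes it by $O(1/N)$ in $p$th mean. The stopped
windows of even index are i.i.d., and so are those of odd index. By
(\ref{eq:rev}) their increments are $O(\sqrt{|t-t'|})$ in $p$th mean. The
Marcinkiewicz--Zygmund inequality then gives (\ref{eq:noise}). It follows that
$\bar S(t)-S(t)=O(1/N)$ in $p$th mean, so (\ref{eq:noise}) also holds for
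$\bar S$. The same statements hold for $S^+$, whose mean is zero because spike
times are stopping times.

The first estimator is the plain integral, $\hat\Delta(-t)=\bar S(t)/\sigma$. By
(\ref{eq:Zode}), $Z=A+O(\sigma^3)$. By (\ref{eq:lin}), $\hat Y_t-t$ has mean and
variance $O(\sigma^2)$. So (\ref{eq:g}) gives the relation of \cite{egu} with a
uniform remainder,
\begin{equation}\label{eq:bias}
g(t)=\sigma\Delta(-t)+O(\sigma^3) .
\end{equation}
The error is $O(\sigma^2+1/(\sigma\sqrt N))$, which is $O(N^{-1/3})$ at
$\sigma=N^{-1/6}$. For $\beta=2$ and $K=1$, this is within a factor of order
$(\log N)^{1/3}$ of the lower bound.

The second estimator undoes the blur. The difficulty is that the width of the
blur depends on the unknown PRC, so we compare two candidate curves.

\begin{lemma}\label{le:blur}
Let $D,\tilde D\in\mathcal F$ have the means $g,\tilde g$ at amplitude $\sigma$.
Put $d=D-\tilde D$, $G=(g-\tilde g)/\sigma$ and
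$s(t)=\sigma(\int_0^tD^2)^{1/2}$. Then $s$ is $C\sigma$-Lipschitz on $[0,1]$ and,
with $\xi$ standard normal,
\[
G(t)=\E\,d\big(t+s(t)\xi\big)+O\big(\sigma\|d\|_\infty+\sigma^2\|d'\|_\infty\big) .
\]
\end{lemma}

\begin{pf}
Since $D(0)=0$ and $|D'|\le M$, we have $\int_0^tD^2\ge|D(t)|^3/(3M)$. Hence
$0\le s'\le C\sigma$ wherever $s>0$, which gives the first claim. By
(\ref{eq:Zode}),
\[
(Z-\tilde Z)+\tfrac12A^2(Z-\tilde Z)'=\sigma d-\tfrac12(A^2-\tilde A^2)\tilde Z' .
\]
Solve this with the integral in (\ref{eq:Z}), and use
$|\varphi_uy-y|\le C\sigma^2u$. The result is
$Z-\tilde Z=\sigma d+O(\sigma^3\|d\|_{C^1})$. Next drive the two processes
$\hat Y$ with the same Brownian motion. Their It\^o coefficients are uniformly
Lipschitz, so by Gronwall's inequality they differ by
$O(\sigma\|d\|_\infty+\sigma^2\|d'\|_\infty)$ in mean square. Since $\tilde Z$ is
$C\sigma$-Lipschitz, (\ref{eq:g}) gives $G(t)=\E\,d(\hat Y_t)$ up to the stated
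error. Now apply (\ref{eq:lin}).
\end{pf}

To prove the upper bound of Theorem \ref{th:main}, take $p$ so large that
$2-\gamma-\gamma/p>0$. This is possible because $\gamma<2$. Put
$\ell_j=N^\kappa h_j$, with $\kappa>0$ so small that, for $1\le j\le K$,
\begin{equation}\label{eq:kappa}
N^{3\kappa}h_1^{2-\gamma-\gamma/p}\to0,\quad
N^{2\kappa}h_j\le h_{j-1},\quad
\ell_j^{1/2+1/p}\le h_j^{1/2},\quad
\ell_K^{\beta+1/p}\le r .
\end{equation}
Use the amplitudes $\sigma_i=h_i\sqrt{\kappa\lambda}/M$. Let $G_i$ and $s_i$ be
the functions of Lemma \ref{le:blur} for recording $i$.

Let $\chi$ be smooth and even, equal to $1$ near $0$, and supported in $[-1,1]$.
Let $\Pi_j$ be the low-pass filter with multiplier $\chi(h_j\omega)$. The kernel
$\Psi$ with Fourier transform $\chi(h_j\omega)e^{s^2\omega^2/2}$ has integral $1$
and satisfies
\[
\int\Psi(u)\,\E\,d(t+u+s\xi)\,du=\Pi_jd(t),\qquad
|\Psi(u)|\le Ce^{s^2/h_j^2}\,w_j(u) .
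\]
Here $w_j(u)=h_j^{-1}(1+|u|/h_j)^{-q}$, where we fix an integer $q\ge2+1/\kappa$;
the bound follows by integrating by parts $q$ times. We use the pairs $(i,j)$
with $1\le i\le K$, $j\in\{i-1,i\}$ and $j\ge1$. Since $s_i\le M\sigma_i$, we have
$e^{s_i^2/h_j^2}\le C\Lambda_{ij}$, where $\Lambda_{ii}=N^\kappa$ and
$\Lambda_{i,i-1}=1$. The integral of $|\Psi|$ outside $[-\ell_j,\ell_j]$ is then
$O(1/N)$.

Let $t^j$ be the point of $[\ell_j,1-\ell_j]$ nearest to $t$, and take
$s=s_i(t^j)$. Within distance $\ell_j$ of $t^j$, the width $s_i$ varies by at
most $C\sigma_i\ell_j$. Since $\sigma_i,\ell_j\le\ell_1$, Lemma \ref{le:blur}
gives
\begin{equation}\label{eq:link}
|\Pi_jd(t^j)-G_i(t)|\le C\mathcal N_{ij}(t)+C\mathcal R,
\end{equation}
where
\begin{align*}
\mathcal N_{ij}(t)&=\Lambda_{ij}\int_{|u|\le\ell_j}w_j(u)\,|G_i(t^j+u)-G_i(t)|\,du,\\
\mathcal R&=N^{3\kappa}\big(h_1\|d\|_\infty+h_1^2\|d'\|_\infty\big)+1/N .
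\end{align*}
Define $[G]=\|G_1\|_p+\sum_{(i,j)}\|\mathcal N_{ij}\|_p$. This is a seminorm on
$K$-tuples of functions, and its definition does not involve the unknown PRC.

Apply (\ref{eq:link}) along the chain
$G_1(t),\ \Pi_1d(t^1),\ G_2(t),\ \dots,\ \Pi_Kd(t^K)$. The kernel of $\Pi_K$ has
vanishing moments, so $\|d-\Pi_Kd\|_\infty\le Ch_K^\beta=Cr$. We obtain
\[
\|d\|_{L^p[\ell_K,1-\ell_K]}\le C\big([G]+r+\mathcal R\big).
\]
On an interval of length $h$, the function $d$ is within $Ch^\beta$ of its Taylor
polynomial of degree $\beta-1$, and all norms on such polynomials are equivalent.
Rescaling therefore gives
\begin{align*}
\|d\|_p&\le C\|d\|_{L^p[\ell_K,1-\ell_K]}+C\ell_K^{\beta+1/p},\\
\|d\|_\infty+h_K\|d'\|_\infty&\le C\big(h_K^{-1/p}\|d\|_p+r\big).
\end{align*}
Since $h_K=h_1^\gamma\le h_1$, the second inequality and (\ref{eq:kappa}) imply
$\mathcal R=o(\|d\|_p+r)$. We conclude that, for all $D,\tilde D\in\mathcal F$,
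\begin{equation}\label{eq:stab}
\|D-\tilde D\|_p\le C\,[G]+Cr .
\end{equation}

The estimator picks, from a countable $C^1$-dense subset of $\mathcal F$, a curve
$\tilde D$ that minimizes the seminorm of the residuals
$(\bar S_i-\tilde g_i)/\sigma_i$ to within $r$. It returns
$\hat\Delta(y)=\tilde D(-y)$. By (\ref{eq:stab}) and the triangle inequality, its
error is at most $Cr$ plus $C$ times the seminorm of the noise
$(\bar S_i-g_i)/\sigma_i$. Note that $|t^j-t|\le\ell_j$, and that $t^j=t$ outside
a set of length $2\ell_j$. By (\ref{eq:noise}) and Minkowski's inequality, the
expected seminorm of the noise is at most
\[
\frac{C}{\sigma_1\sqrt N}+C\sum_{(i,j)}\Lambda_{ij}
\frac{h_j^{1/2}+\ell_j^{1/2+1/p}}{\sigma_i\sqrt N}
\ \le\ C\sum_{i=1}^K\frac{\sqrt{h_{i-1}}}{\sigma_i\sqrt N}\ \le\ Cr .
\]
The last two steps use (\ref{eq:kappa}) and (\ref{eq:r}). This completes the
proof of Theorem \ref{th:main}. \hfill$\square$

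\medskip
The third estimator proves Theorem \ref{th:post}. The stimulus after one spike is
also the stimulus before the next, so $S^+$ and $S$ share most of their sampling
noise, and it can be cancelled. Put
\[
U(t)=S^+(t)+S(1-t),\qquad \sigma=N^{-1/4},\qquad h=N^{-1/(2\beta+1)} .
\]
By (\ref{eq:bias}), $\E U(t)=\sigma\Delta(t)+O(\sigma^3)$.

For each $t\in[0,1]$, choose an interval of length $h$ that lies in $[2h,1-2h]$
and within distance $3h$ of $t$. Multiplying a smooth bump on this interval by a
polynomial gives a weight $v_t$ with $\int v_tF=F(t)$ for all polynomials $F$ of
degree less than $\beta$, and with $\|v_t\|_\infty+h\|v_t'\|_\infty\le C/h$. Fix
$t$, write $v=v_t-v_0$, and set
\begin{equation}\label{eq:post}
\hat\Delta(t)=\frac1\sigma\int_0^1v(u)\,\bar U(u)\,du ,
\end{equation}
where $\bar U$ is formed from the stored step functions.

Replace $\bar U$ by $U$, and shift the index in $S$ from $j$ to $j+1$. These steps
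change (\ref{eq:post}) by $O(1/(N\sigma))=O(h^\beta)$ in $p$th mean. Since
$\int v=0$, the result is $(N\sigma)^{-1}\sum_jT_j$, where
\[
T_j=\int v(u)\,[W(t_j+u)-W(t_j+\delta_j+u)]\,du,\qquad
\delta_j=t_{j+1}-t_j-1 .
\]
Its mean is $\Delta(t)-\Delta(0)+O(h^\beta+\sigma^2)=\Delta(t)+O(h^\beta)$.

When $|\delta_j|\le h$, integration by parts gives
\begin{equation}\label{eq:T}
T_j=-\int_0^{\delta_j}\Phi_j(x)\,dx,\qquad \Phi_j(x)=\int v(u-x)\,dW(t_j+u) .
\end{equation}
The variables $\Phi_j(x)$ and $\Phi_j'(x)$ are centered Gaussian, with standard
deviations $O(h^{-1/2})$ and $O(h^{-3/2})$. So $\sup_{|x|\le h}|\Phi_j(x)|$ is
$O(h^{-1/2})$ in every moment. By (\ref{eq:tail}) and H\"older's inequality,
$T_j1_{\{|\delta_j|\le h\}}$ is $O(\sigma h^{-1/2})$ in $p$th mean. It depends
only on cycle $j$, so these truncated variables are i.i.d.

The truncation is negligible. Indeed, $T_j$ is the integral of $v$ against one
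post-spike and one pre-spike window, so its moments are bounded, while
$\Prob(|\delta_j|>h)\le Ce^{-cN^{1/10}}$. By the Marcinkiewicz--Zygmund
inequality, the estimator fluctuates by $O((Nh)^{-1/2})=O(h^\beta)$ in $p$th
mean, uniformly in $t$. This proves Theorem \ref{th:post}. \hfill$\square$

\bigskip
{\it Discussion-}
Within the phase model, the trade-off between sampling noise and jitter belongs
to the STA itself, and no processing removes it. The construction shows why.
Take a hidden $x$ from the proof of Proposition \ref{pr:low}, with $i=K+1$. The
two neurons $aD_0\pm d_x$ have identically distributed spike trains, and over one
period their expected STAs differ by $O(1/N)$ in $L^2$ at all $K$ amplitudes. Yet
their PRCs differ by at least $cH_K^\beta$. The same case of the proposition
shows that, if the amplitudes are held fixed as $N$ grows, the worst-case error
is at least of order $(\log N)^{-\beta}$.

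The results have limits. They are asymptotic and worst-case. The model has no
intrinsic noise, and it omits the corrections that arise when a noisy limit cycle
is reduced to its phase \cite{ya}. We have not treated colored stimuli, windows
of several periods, or amplitudes chosen adaptively. The lower bound applies to
the stored STAs, and not to methods that use the individual cycles. We do not
claim that the rate in Theorem \ref{th:post} is optimal.

The closest work is \cite{egu}, which obtained the leading term of
(\ref{eq:bias}) by a formal expansion and studied its breakdown numerically.
Barreiro, Thilo and Shea-Brown \cite{bar} added background noise to that
calculation. Morinaga, Miyata and Aonishi \cite{mor} stressed how many spikes the
method needs, and found numerically that colored noise helps; they left a
theoretical evaluation of the error open. Torben-Nielsen, Uusisaari and Stiefel
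\cite{tn} and Hesse and Schreiber \cite{hs} compared PRC estimators empirically,
the latter with attention to the choice of amplitude. We know of no earlier
minimax lower bound or optimal rate for recovering the PRC from the STA.

Ota, Nomura and Aoyagi \cite{ota} introduced a weighted STA, in which each
stimulus segment is rescaled and weighted by the deviation of its own interval.
To first order, (\ref{eq:T}) is $-\delta_j\int v\,dW$, which is their statistic.
The new point in Theorem \ref{th:post} is that two unweighted averages already
contain it. Theorem \ref{th:main} shows that the pre-spike average alone cannot
match it.

Several of our tools come from elsewhere. Lemma \ref{le:rev} is an instance of
time reversal for diffusions \cite{hp}. Paninski \cite{pan} used conditioned
diffusions to compute the STA of the integrate-and-fire model, and (\ref{eq:g})
is a form of the exact link between the STA and linear response; see \cite{lin}.
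The sign functions are those of Hobby and Rice \cite{hr}. Mandache \cite{man}
used the small effective dimension of the data to prove instability in another
nonlinear inverse problem. Band-limited deconvolution kernels, and logarithmic
rates for a fixed Gaussian blur, are classical \cite{fan}. In deconvolution with
finitely many fixed, regular channels, the best channel sets the rate \cite{ps}.
Here every added amplitude improves the exponent, because the experimenter can
trade blur against noise. The number $2-2^{1-K}$ arises from the same recursion
in batched bandit problems \cite{per}.

For experiments, the results suggest keeping the STA at negative lags, where its
expectation is zero. It requires no extra recording, and in the model it lowers
the worst-case error by a power of $N$. How much of this gain survives intrinsic
noise is the natural next question.

\end{document}
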